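# Dimension-Free Coupling of First-Order Methods without Continuity: An Exact Threshold and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeves showed that a generalized first-order method with Lipschitz nonlinearities and a Gaussian matrix can be coupled with its state evolution so that the Euclidean error does not grow with the dimension $n$. We determine how far the Lipschitz hypothesis can be relaxed. For non-separable nonlinearities, no weaker modulus of continuity suffices. For row-separable nonlinearities, continuity is irrelevant. If they are measurable and locally bounded, and the state evolution covariance is nonsingular, then a coupling with error bounded in probability exists if and only if the nonlinearities multiplying the matrix have finite fourth moments. Sequential constructions cannot reach this threshold. For the iteration $x_t=A\operatorname{sign}(x_{t-1})$, Reeves's coupling has error of order $n^{1/2-2^{-t}}$ at step $t$, the best bicausal coupling has error of order $n^{1/4}$, and every causal coupling has error at least of order $n^{1/12}$.

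## 1 Introduction

Gradient methods, approximate message passing (AMP) and many spin dynamics are instances of the generalized first-order method

$$x_t=Af_t(x_{<t})+g_t(x_{<t}),\qquad t\in[T].\tag{1}$$

Here $x_t\in\mathbb R^n$ and $A\sim\mathsf{GOE}(n)$, with variance $1/n$ off the diagonal and $2/n$ on it. State evolution predicts that (1) behaves like a comparison process

$$y_t=m_t(y_{<t})+w_t,\tag{2}$$

where $(w_t)$ is a centered Gaussian process with $\operatorname{Cov}(w_s,w_t)=\Sigma_{st}I_n$. Write $X=[x_1,\dots,x_T]$ and $Y=[y_1,\dots,y_T]$.

Reeves [1] proved a strong form of this prediction. If the functions are Lipschitz and $\Sigma$ is positive definite, an explicit coupling keeps $\|X-Y\|$ of order one, although $\|X\|$ is of order $\sqrt n$. He also showed that order one cannot be beaten. This leaves the question of which functions admit such a bound. Two remarks in [1, Section 3.2] suggest that there is room. The stability argument needs only an affine bound on the modulus of continuity, and for row-separable functions the central limit theorem can replace Gaussian concentration. Signs, hard thresholds and quantizers are natural candidates.

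There is, however, an obstruction. An error of order one moves a typical entry by $n^{-1/2}$, and so pushes about $\sqrt n$ entries across each jump. This creates an error of order $n^{1/4}$ at the next step. We show that jumps do defeat sequential couplings, but that they have no bearing on the existence of a dimension-free coupling.

**Theorem 1 (Exact Threshold).** Assume Condition 1 below: the functions are row-separable and Borel, and $\Sigma$ is positive definite. Assume also that the functions are bounded on bounded sets.

**(a)** If the entries of $f_t(y_{<t})$ have a finite fourth moment for every $t\in[T]$, then there are couplings of (1) and (2) such that
$$\lim_{K\to\infty}\ \sup_n\ \mathbb P\big[\|X-Y\|>K\big]=0 .$$

**(b)** Otherwise, $\|X-Y\|\to\infty$ in probability under every coupling.

No continuity is assumed, and no moment condition is placed on $g_t$. The price of this generality is that $T$ and the functions are fixed, and that (a) gives tightness rather than the explicit sub-Gaussian tail of [1].

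**Outline of contributions:**

1. **An Exact Threshold.** We prove Theorem 1 by computing the law of the whole trajectory. It is a product measure, tilted and conditioned on $\binom T2$ additive constraints. We show that Lipschitz functions barely feel such conditioning, even when the constraints are only measurable.
2. **Lower Bounds for Sequential Couplings.** For the sign dynamics, we find the exact order of the error of Reeves's coupling and of the best bicausal coupling. We also give a polynomial lower bound for all causal couplings (Theorems 2 and 3).
3. **Necessity of the Hypotheses.** If separability, local boundedness or positive definiteness is dropped, every coupling can have polynomially large error (Theorem 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $|\cdot|$ for this norm in a space of fixed dimension. The $i$-th row of $X$ is $X^i$, and its law is $\mathcal L(X^i)$. We set $\nu(\psi)=\int\psi\,d\nu$ and $\|\nu\|_{\rm TV}=\sup_{|\psi|\le1}\nu(\psi)$. A coupling means a sequence of couplings indexed by $n$. We write $U_n=O_P(a_n)$ if $U_n/a_n$ is bounded in probability, and $U_n\asymp_P a_n$ if $a_n/U_n$ is as well. Constants $c,C>0$ may depend on $T$ and the functions.

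## 2 Background

### 2.1 State Evolution

We use the matched parameters of [1], which require no derivatives.

**Definition 1 (State Evolution).** Recursively in $t$, set
$$\Sigma_{st}=\tfrac1n\mathbb E\langle f_s(y_{<s}),f_t(y_{<t})\rangle,\qquad (b_{st})_{s<t}=\Sigma_{<t}^{-1}\big(\tfrac1n\mathbb E\langle w_s,f_t(y_{<t})\rangle\big)_{s<t},\qquad m_t=g_t+\sum_{s<t}b_{st}f_s .$$
Let $B=(b_{st})$ be the resulting strictly upper triangular matrix.

**Condition 1.** Each $f_t$ and $g_t$ acts on every row by one Borel function $\mathbb R^{t-1}\to\mathbb R$ that does not depend on $n$. In particular, $f_1$ and $g_1$ are constants. The matrix $\Sigma$ is finite and positive definite.

Under Condition 1, we regard $f=(f_t)$, $g$, $m$ and $w(y):=y-m(y)$ as maps $\mathbb R^T\to\mathbb R^T$, applied to matrices row by row. The rows of $Y$ are i.i.d. Their law $\mu$ has density $p(y)=\varphi_\Sigma(w(y))$, where $\varphi_\Sigma$ is the $\mathsf N(0,\Sigma)$ density. Moreover,

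$$\mu(ff^\top)=\mu(ww^\top)=\Sigma,\qquad \mu(wf^\top)=\Sigma B.\tag{3}$$

Entry $(s,t)$ of the last identity is the definition of $B$ when $s<t$. When $s\ge t$, it follows by regressing $w_s$ on $w_{<t}$.

If the functions are locally bounded, then $p$ is bounded above and below by positive constants on each cube $\mathcal C_R=[-R,R]^T$.

### 2.2 Sequential Couplings

**Reeves's coupling.** Let $A'$ be an independent copy of $A$, and let $\Sigma=\Omega^\top\Omega$ be the Cholesky factorization. At step $t$, the construction of [1, Definition 2] obtains a vector $q_t$ of length $\sqrt n$ from $f_t(y_{<t})$ by Gram–Schmidt, with a fixed rule in case of linear dependence. It then sets $w_t=\sum_{s\le t}\Omega_{st}z_s$, where
$$z_t=Aq_t+\tfrac12\big(A'_{tt}-\tfrac1n\langle q_t,Aq_t\rangle\big)q_t+\sum_{s<t}\big(A'_{st}-\tfrac1n\langle q_s,Aq_t\rangle\big)q_s .$$
The process $X$ is run with the same $A$. By [1, Theorem 3], $Z=[z_1,\dots,z_T]$ has i.i.d. standard Gaussian entries and

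$$Z=AQ-\tfrac1nQZ^\top Q+QA'',\tag{4}$$

where $Q=[q_1,\dots,q_T]$ and $A''$ is the leading $T\times T$ block of $A'$.

**Causal couplings.** A coupling is *causal* if, for every $t$, $y_{\le t}$ and $X$ are conditionally independent given $x_{\le t}$. This means that $Y$ can be produced online while watching $X$. A coupling is *bicausal* if the same also holds with $X$ and $Y$ exchanged. Equivalently, it is built by coupling the two one-step conditional laws at each step [15].

Reeves's coupling queries $A$ in directions that the algorithm does not. It therefore need not be causal, and we treat it separately.

### 2.3 Connection with Related Work

The closest work is [1]. The other connections are these.

- State evolution was proved by Gaussian conditioning in [2, 3], and extended to non-separable functions in [4] and to first-order methods in [5]. The finite-sample results [6, 7, 8] assume Lipschitz or smoother updates. A step-by-step coupling also underlies the quantitative tensor program limits in [12].
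- Yang [9] proved convergence of row averages for polynomially bounded nonlinearities without continuity. Ranasinghe, Takahashi and de Abreu [10] and Liu, Adhikari and Pandit [11] proved state evolution for AMP with jumps. These are laws of large numbers. They describe the trajectory at the scale $o(\sqrt n)$, whereas Theorem 1 concerns the scale one.
- The sign dynamics was studied by Gardner, Derrida and Mottishaw [13]. Square-root growth of small perturbations in sign networks is familiar in physics [14], and it is the mechanism behind Theorem 2(a).
- Bicausal and ordinary transport costs are known to differ, even for Gaussian processes [16]. The proof of Theorem 3 uses Marton's coordinate-by-coordinate coupling [17].
- Classical equivalence of ensembles compares $o(n)$ coordinates of a conditioned product measure with independent ones [18]. We need to compare all the coordinates in Euclidean distance, which is the purpose of Lemma 11.

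## 3 Main Results

### 3.1 The Fourth-Moment Threshold

At each step, the row law has a positive density. Hence $\Sigma$, when finite, is positive definite exactly when $f_1,\dots,f_T$ are linearly independent modulo Lebesgue-null sets. Subject to this, Theorem 1(a) covers all polynomially bounded Borel functions. It includes AMP, which is the case $m=0$.

**Example 1.** Take $T=2$, $g=0$, $f_1=1$ and $f_2(u)=e^{\lambda u^2}$, with $0<\lambda<1/4$. Condition 1 holds throughout this range. A dimension-free coupling exists if and only if $\lambda<1/8$.

### 3.2 Lower Bounds for Sequential Couplings

Consider the zero-temperature parallel dynamics of the Sherrington–Kirkpatrick model,

$$x_1=A\mathbf 1,\qquad x_t=A\operatorname{sign}(x_{t-1}),\tag{5}$$

with $\operatorname{sign}(0)=1$. Theorem 1(a) applies, so some coupling has error $O_P(1)$.

**Theorem 2.** For the dynamics (5) with $T\ge3$, there is $c>0$ such that the following hold.

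**(a)** Under Reeves's coupling, $\|x_t-y_t\|\asymp_P n^{1/2-2^{-t}}$ for every $t\in[T]$.

**(b)** Under every bicausal coupling, $\liminf_n\mathbb P[\|X-Y\|\ge cn^{1/4}]\ge c$.

**(c)** Under every causal coupling, $\liminf_n\mathbb P[\|X-Y\|\ge cn^{1/12}]\ge c$.

The exponent in (a) approaches the trivial value $1/2$, so no sharper analysis of that construction can prove Theorem 1(a). The proof of (c) shows that a dimension-free coupling must look at later iterates even to choose $y_1$. We do not know whether $1/12$ is optimal. The exponent in (b) is optimal.

**Theorem 3.** Assume Condition 1 and $\mu(f_t^4)<\infty$ for all $t$. There is a bicausal coupling under which $X$ and $Y$ differ in only $O_P(\sqrt n)$ rows. Under this coupling:

- if $\mu$ has all moments, then $\|X-Y\|=O_P(n^{1/4+\epsilon})$ for every $\epsilon>0$;
- if each $f_t$ and $g_t$ is a Lipschitz function plus a bounded function, then $\|X-Y\|=O_P(n^{1/4})$.

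### 3.3 Necessity of the Hypotheses

Say that *the error is at least $a_n$* if there is $c>0$ such that every coupling satisfies $\liminf_n\mathbb P[\|X-Y\|\ge ca_n]\ge c$.

**Theorem 4.** Each of the following occurs with $T=2$ and with all moments finite.

**(a) Without separability.** Let $\omega$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$. There is a method with $\Sigma=I$, constant $f_1,f_2,g_1$, and
$$n^{-1/2}\|g_2(u)-g_2(v)\|\le\omega\big(n^{-1/2}\|u-v\|\big),$$
whose error is at least $\sqrt n\,\omega(n^{-1/2})$. This quantity tends to infinity.

**(b) Without positive definiteness.** There is a row-separable method with bounded functions whose error is at least $n^{1/4}$.

**(c) Without local boundedness.** There is a method satisfying Condition 1 whose error is at least $n^{1/4}e^{-2\sqrt{\log n}}$.

By (a), the Lipschitz modulus cannot be weakened in the non-separable setting of [1]. By Theorem 3, the exponent $1/4$ in (c) is the largest possible.

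## 4 Proofs of Main Results

### 4.1 Gaussian Conditioning

We use the standard conditioning lemma [2, 3] in the following form. It is a special case of [1, Lemma 9].

**Lemma 5.** Let each of $v_1,\dots,v_k$ be a measurable function of the earlier products $Av_j$ and of a random element independent of $A$. Let $\mathcal F$ be generated by this element and all $k$ products, and let $\Pi$ project onto the span of the $v_j$. Suppose that $v$ is $\mathcal F$-measurable and $v_\perp=(I-\Pi)v\neq0$. With $q=v_\perp/\|v_\perp\|$ and $\hat\sigma=\|v_\perp\|/\sqrt n$,
$$Av\mid\mathcal F\ \sim\ \mathsf N\big(A\Pi v+\Pi Av_\perp,\ \hat\sigma^2(I-\Pi+qq^\top)\big).$$

On an enlarged probability space, the centered part equals $\hat\sigma(z+e)$. Here $z\sim\mathsf N(0,I_n)$ is independent of $\mathcal F$, and $e=((\sqrt2-1)qq^\top-\Pi)z$ satisfies $\mathbb E\|e\|^2\le k+1$.

Now assume Condition 1 and fix $t$. Let $F_-$ and $W_-$ be the first $t-1$ columns of $f(X)$ and $w(X)$. Then $AF_-=W_-+F_-B_-$, where $B_-$ is the leading block of $B$. When $f_1(X),\dots,f_t(X)$ are linearly independent, Lemma 5 with $v=f_t(X)$ gives
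$$x_t=m_t(X)+W_-\hat\alpha+F_-\hat\beta+\hat\sigma(z+e),$$
where
$$\hat\alpha=(F_-^\top F_-)^{-1}F_-^\top v,\qquad \hat\beta=B_-\hat\alpha-(b_{st})_{s<t}+(F_-^\top F_-)^{-1}W_-^\top(v-F_-\hat\alpha),\qquad \hat\sigma^2=\tfrac1n\|v-F_-\hat\alpha\|^2 .$$

These coefficients are smooth functions of the row averages of $f_rf_s$ for $r,s\le t$, and of $w_rf_s$ for $r<t$, $s\le t$. If the averages are replaced by their $\mu$-means, then by (3) the coefficients become $(\alpha,0,\sigma)$. Here $\alpha$ and $\sigma>0$ are defined by the regression $w_t=\alpha\cdot w_{<t}+\sigma\mathsf z$ under $\mu$, where $\mathsf z$ is standard Gaussian and independent of the past.

With $\bar m_t=m_t+\alpha\cdot w_{<t}$, we therefore have

$$x_t=\bar m_t(X)+\delta_t+\hat\sigma(z+e),\qquad \delta_t:=W_-(\hat\alpha-\alpha)+F_-\hat\beta,\tag{6}$$

whereas $y_t\mid y_{<t}\sim\mathsf N(\bar m_t(Y),\sigma^2I)$.

Recall that $\nu_n$ is *contiguous* to $\nu_n'$ if $\nu_n'(E_n)\to0$ implies $\nu_n(E_n)\to0$.

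**Lemma 6.** Assume Condition 1 and $\mu(f_s^4)<\infty$ for $s\le t$. Then $\|\delta_t\|=O_P(1)$ and $\hat\sigma-\sigma=O_P(n^{-1/2})$. For deterministic $J\subset[n]$ with $|J|/n\to1/2$, the law of $(X^i_{\le t})_{i\in J}$ is contiguous to that of $(Y^i_{\le t})_{i\in J}$. For every function $\psi$ of the first $t$ coordinates,

$$\frac1n\sum_i\psi(X^i)-\mu(\psi)=\begin{cases}o_P(1),&\psi\in L^1(\mu),\\ o_P(n^{-1/4}),&\psi\in L^{4/3}(\mu),\\ O_P(n^{-1/2}),&\psi\in L^2(\mu).\end{cases}\tag{7}$$

*Proof.* For i.i.d. rows, (7) follows from the Marcinkiewicz–Zygmund law of large numbers and Chebyshev's inequality. Contiguity transfers it to each half of the rows of $X$. It therefore suffices to prove the other claims, which we do by induction on $t$.

By (7) at time $t-1$, linear independence holds with probability tending to one, and $(\hat\alpha-\alpha,\hat\beta,\hat\sigma-\sigma)=O_P(n^{-1/2})$. This gives the first two claims. The law of large numbers on each half also gives $\|\Pi_{JJ}\|_{\rm op}\le1/2+o_P(1)$.

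Given $x_{<t}$, the entries of $x_t$ in $J$ have covariance $\hat\sigma^2(I-\Pi+qq^\top)_{JJ}$. With probability tending to one, the eigenvalues of $(I-\Pi+qq^\top)_{JJ}$ lie in $[1/3,2]$, and all but at most $t$ of them equal one. By the formula for Gaussian relative entropy, this conditional law has relative entropy $K_n=O_P(1)$ with respect to $\mathsf N(\bar m_t(X)_J,\sigma^2I)$.

Let $E_n$ be events on the rows in $J$ whose probability under $Y$ tends to zero. Let $\pi_n(y_{<t})$ be their conditional probabilities given $y_{<t}$. These depend only on the rows in $J$, so $\pi_n(x_{<t})\to0$ in probability by the induction hypothesis. The entropy inequality now gives
$$\mathbb P[X\in E_n\mid x_{<t}]\le\frac{K_n+\log2}{\log(1/\pi_n(x_{<t}))}\to0$$
in probability. ∎

### 4.2 The Exact Law of the Trajectory

Put $u(y)=y-g(y)=w(y)+B^\top f(y)$ and $d=\binom T2$, and define
$$\phi=(f_su_t-f_tu_s)_{s<t}\in\mathbb R^d,\qquad \chi=\big(ff^\top-\Sigma,\ ww^\top-\Sigma,\ fw^\top-B^\top ff^\top\big).$$
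By (3), $\mu(\chi)=0$. The entries of $\phi$ are entries of $\chi_3-\chi_3^\top$. For a matrix $X$ with $k$ rows, set
$$S(X)=\sum_{i\le k}\phi(X^i),\qquad V(X)=k^{-1/2}\sum_{i\le k}\chi(X^i),\qquad p_k(X)=\prod_{i\le k}p(X^i).$$
Since $u(X)=Af(X)$ and $A$ is symmetric, the trajectory satisfies $S(X)=0$.

We next define a measure $\lambda_a^k$ on $k\times T$ matrices that plays the role of $\delta(S-a)\,dX$. Write $F=f(X)$. Given $x_{<t}$, the equations $S_{st}=a_{st}$ for $s<t$ prescribe the value of $F_{<t}^\top x_t$. We integrate $x_t$ against Lebesgue measure on this affine subspace, divided by $\det(F_{<t}^\top F_{<t})^{1/2}$. If $F_{<t}$ is rank deficient, we use the zero measure. Iterating over $t$ defines $\lambda_a^k$. When $T=1$ there are no constraints, and everything below holds with $\mathbb R^0$ a single point.

Let $\mathcal R_k$ be the set of $k\times T$ matrices for which $F$ has rank $T$. Then:

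- **(i)** On $\mathcal R_k$, the measure $\int\lambda_a^k\,da$ is Lebesgue measure.
- **(ii)** Split $X$ into its first $n-k$ rows $X'$ and its last $k$ rows $X''$. On $\{X''\in\mathcal R_k\}$,
$$\lambda_0^n(dX)=dX'\,\lambda^k_{-S(X')}(dX'').$$

For one column with the earlier columns fixed, both identities are linear changes of variables. Tonelli's theorem then gives them for the whole matrix. No regularity of $f$ or $g$ is involved.

**Lemma 7.** Assume Condition 1. On $\mathcal R_n$,
$$\mathcal L(X)=n^{d/2}H_n(V)\,p_n\,\lambda_0^n,$$
where the functions $H_n$ converge locally uniformly to a positive continuous function $H_\infty$.

*Proof.* Write $W=w(X)$, $U=W+FB$, and
$$\hat\Sigma=\tfrac1nF^\top F,\qquad\tilde\Sigma=\tfrac1nW^\top W,\qquad\Xi=\tfrac1nF^\top W-B^\top\hat\Sigma .$$
Thus $(\hat\Sigma,\tilde\Sigma,\Xi)=(\Sigma,\Sigma,0)+V/\sqrt n$.

Let $F=OR$ be the QR factorization, with orthonormal columns in $O$. In this proof, put $\hat\sigma_t=R_{tt}/\sqrt n$, $Z=\sqrt n\,UR^{-1}$ and $\Gamma=O^\top Z$. On $\{S=0\}$, both $\Gamma$ and $\Xi$ are symmetric.

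By Lemma 5, $x_t$ is conditionally Gaussian on the affine subspace $\{S_{st}=0,\ s<t\}$, and its centered part is $\hat\sigma_t(I-\Pi)z_t$. Its Lebesgue density on this subspace is
$$2^{-1/2}(2\pi\hat\sigma_t^2)^{-(n-t+1)/2}\exp\Big\{-\tfrac12\Big(\|z_t\|^2-\sum_{s<t}\Gamma_{st}^2-\tfrac12\Gamma_{tt}^2\Big)\Big\}.$$
Multiply over $t$ and use $\det(F_{<t}^\top F_{<t})=\prod_{s<t}n\hat\sigma_s^2$. The density of $X$ with respect to $\lambda_0^n$ is
$$2^{-T/2}(2\pi n)^{d/2}(2\pi)^{-nT/2}(\det\hat\Sigma)^{-(n-T+1)/2}\exp\big\{-\tfrac12\|Z\|^2+\tfrac14\operatorname{tr}\Gamma^2\big\}.$$

We have $\|Z\|^2=\operatorname{tr}(\hat\Sigma^{-1}U^\top U)$ and $\operatorname{tr}\Gamma^2=\frac1n\operatorname{tr}[(\hat\Sigma^{-1}F^\top U)^2]$. Also, $\frac1nF^\top U=\Xi+B^\top\hat\Sigma+\hat\Sigma B$. Using $\operatorname{tr}B^2=0$ and the symmetry of $\Xi$, we obtain
$$\tfrac1n\|Z\|^2=\operatorname{tr}(\hat\Sigma^{-1}\tilde\Sigma)+M,\qquad \tfrac1n\operatorname{tr}\Gamma^2=\operatorname{tr}[(\hat\Sigma^{-1}\Xi)^2]+2M,$$
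where $M=2\operatorname{tr}(\hat\Sigma^{-1}B^\top\Xi)+\operatorname{tr}(\hat\Sigma^{-1}B^\top\hat\Sigma B)$. The term $M$ cancels in the exponent.

Dividing by $n^{d/2}p_n$ gives $H_n=2^{-T/2}(2\pi)^{d/2}(\det\hat\Sigma)^{(T-1)/2}e^{n\Lambda}$, where
$$\Lambda=-\tfrac12\log\det(\Sigma^{-1}\hat\Sigma)+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}-\hat\Sigma^{-1})\tilde\Sigma\big]+\tfrac14\operatorname{tr}\big[(\hat\Sigma^{-1}\Xi)^2\big].$$
The function $\Lambda$ is smooth near $(\Sigma,\Sigma,0)$, and it vanishes there together with its gradient. Hence $n\Lambda$ converges locally uniformly to a quadratic form in $V$. ∎

### 4.3 Proof of Sufficiency (Theorem 1(a))

Throughout this subsection, assume the hypotheses of Theorem 1(a). Then $\chi$ and $\phi$ are locally bounded and belong to $L^2(\mu)$. The proof has three steps. We delete a bounded number of rows to obtain a density. We then show that the rows outside a large cube have nearly the right law. Finally, we apply Lemma 11 to the rows inside the cube.

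**Deleting a Few Rows.** Call a real Schwartz function *band-limited* if its Fourier transform has compact support.

**Lemma 8.** For every $\epsilon\in(0,1)$, there are an integer $k$ and band-limited functions $\rho,H$ such that, with $N=n-k$ and $h=N^{d/2}\rho(S)H(V)$,
$$\limsup_n\big\|\mathcal L(X')-h\,\mu^{\otimes N}\big\|_{\rm TV}\le\epsilon .$$
Moreover, there is $R_0$ such that

$$\big|\mu(e^{i\xi\cdot\phi}\mid\mathcal C_R)\big|<1\qquad\text{for all }\xi\ne0\text{ and }R\ge R_0.\tag{8}$$

*Proof.* Let $E$ be the set of $k\times T$ matrices with rows in $\mathcal C_{R_0}$ and $F^\top F\succeq I$. By choosing $k$ and then $R_0$ large, we can make $\mu^{\otimes k}(E)$ as close to one as we wish.

By a diagonal argument, contiguity implies that events of sufficiently small probability under $Y$ have limiting upper probability at most $\epsilon/4$ under $X$. We apply this to the last half of the rows, and fix $k,R_0$ with $\limsup_n\mathbb P[X''\notin E]\le\epsilon/4$. By Lemma 6, $V(X')$ is tight. Choose a continuous, compactly supported $\kappa$ with values in $[0,1]$ such that $\limsup_n\mathbb E[1-\kappa(V(X'))]\le\epsilon/4$.

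The sub-probability measure
$$\mathbb E\big[\kappa(V(X'))\,1_E(X'')\,1\{X'\in\cdot\}\big]$$
is within $\epsilon/2+o(1)$ of $\mathcal L(X')$. Where the weight is positive, $V(X)-V(X')\to0$ uniformly. By Lemma 7 and (ii), the density of this measure with respect to $\mu^{\otimes N}$ is
$$(1+o(1))\,N^{d/2}\rho_0(S)H_0(V),\qquad H_0=\kappa H_\infty,\qquad\rho_0(a)=\int_Ep_k\,d\lambda^k_{-a}.$$
The $o(1)$ is uniform, so dropping it costs $o(1)$ in total variation.

The function $\rho_0$ is bounded, because $p_k$ is bounded and each of the $T$ integrations is over a section of a fixed cube, with weight at most one. It also has compact support. By (i), $\rho_0(-\cdot)$ is the density of $S(Y'')$ on the event $\{Y''\in E\}$, which has positive probability.

If (8) failed, then $\xi\cdot S(Y'')$ would almost surely lie in a countable set on this event, which is impossible. This proves (8). In particular, $\phi$ has nonsingular covariance under $\mu(\cdot\mid\mathcal C_R)$.

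We claim that there is $C$ such that, for all bounded measurable $r$,

$$N^{d/2}\,\mathbb E|r(S(Y'))|\le C\|r\|_{L^1}+o(1)\|r\|_\infty.\tag{9}$$

Split the first half of $Y'$ into blocks of $k$ rows. Except with exponentially small probability, some block lies in $E$. Condition on which block is the first to do so. Its contribution to $S$ then has a bounded, compactly supported density and is independent of the other rows.

The contribution of the second half of $Y'$ falls in any given unit ball with probability at most $CN^{-d/2}$. This follows from the first bound in Lemma 11, applied conditionally on the rows outside $\mathcal C_{R_0}$. Hence $S(Y')$ has conditional density at most $CN^{-d/2}$, which proves (9).

Band-limited functions are dense in $C_0$ and in $L^1$. By (9), we may therefore replace $H_0$ and then $\rho_0$ by band-limited functions, at a total cost of $\epsilon/2+o(1)$. ∎

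**Rows Outside a Large Cube.** To *censor* a matrix, replace every row lying in $\mathcal C_R$ by a symbol $*$. Let $\mathcal G_R$ be generated by the censored version of $Y'$.

**Lemma 9.** For $h=h(Y')$ as in Lemma 8,
$$\lim_{R\to\infty}\limsup_n\operatorname{Var}\big(\mathbb E[h\mid\mathcal G_R]\big)=0 .$$

*Proof.* Write $\rho(a)=\int\hat\rho(\xi)e^{i\xi\cdot a}d\xi$, and similarly for $H$. With $\theta=\xi\cdot\phi+\zeta\cdot\chi$,
$$h=\iint\hat\rho(\xi/\sqrt N)\,\hat H(\zeta)\prod_{j\le N}e^{i\theta(Y^j)/\sqrt N}\,d\xi\,d\zeta .$$
The conditional expectation of the product given $\mathcal G_R$ has variance
$$v_{N,R}=a_{N,R}^N-\big|\mu(e^{i\theta/\sqrt N})\big|^{2N},\qquad a_{N,R}=1-\mu(\mathcal C_R)\Big(1-\big|\mu(e^{i\theta/\sqrt N}\mid\mathcal C_R)\big|^2\Big).$$
By Minkowski's inequality, the standard deviation of $\mathbb E[h\mid\mathcal G_R]$ is at most $C\iint v_{N,R}^{1/2}$. The integral is over the region $|\xi|\le C\sqrt N$, $|\zeta|\le C$.

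For fixed $(\xi,\zeta)$, as $N\to\infty$,
$$v_{N,R}\to e^{-\mu(\mathcal C_R)\operatorname{Var}(\theta\mid\mathcal C_R)}-e^{-\operatorname{Var}(\theta)}.$$
This limit tends to zero as $R\to\infty$, because $\theta\in L^2(\mu)$.

It remains to dominate the integrand. By Jensen's inequality, $a_{N,R}\le a_{N,R_0}$ for $R\ge R_0$. For i.i.d. real variables $U,U'$, we have $1-|\mathbb Ee^{iU}|^2=2\mathbb E\sin^2\frac{U-U'}2$. Together with $\sin^2(a+b)\ge\frac12\sin^2a-b^2$, this gives
$$1-\big|\mu(e^{i\theta/\sqrt N}\mid\mathcal C_{R_0})\big|^2\ge\tfrac12\Big(1-\big|\mu(e^{i\xi\cdot\phi/\sqrt N}\mid\mathcal C_{R_0})\big|^2\Big)-\frac CN\ge\frac{c|\xi|^2-C}N$$
on the region of integration. The last step uses the nonsingular covariance when $\xi/\sqrt N$ is small, and (8) with compactness otherwise. Thus $v_{N,R}\le Ce^{-c|\xi|^2}$, and dominated convergence applies to both limits. ∎

**Rows Inside the Cube.** By Lemma 12, it suffices to prove that $\mathbb E\Phi_n(X)-\mathbb E\Phi_n(Y)\to0$ whenever $0\le\Phi_n\le1$ and $\ell_n=\operatorname{Lip}(\Phi_n)\to0$.

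Fix $\epsilon$, and take $k$ and $h$ from Lemma 8. The matrices $X''$ and $Y''$ are tight, so we may replace $\Phi_n$ by $\Phi=\Phi_n(\cdot,0)$, a function of the first $N$ rows. Lemma 8 also gives $|\mathbb Eh-1|\le\epsilon+o(1)$. Hence
$$|\mathbb E\Phi_n(X)-\mathbb E\Phi_n(Y)|\le|\operatorname{Cov}(\Phi,h)|+2\epsilon+o(1),$$
where the covariance is under $\mu^{\otimes N}$. For $R\ge R_0$, decompose
$$\operatorname{Cov}(\Phi,h)=\mathbb E\big[(\Phi-\mathbb E[\Phi\mid\mathcal G_R])\,h\big]+\operatorname{Cov}\big(\Phi,\mathbb E[h\mid\mathcal G_R]\big).$$

Given $\mathcal G_R$, the rows in the cube are i.i.d. with law $\mu(\cdot\mid\mathcal C_R)$. There are at least $N\mu(\mathcal C_R)/2$ of them, except with exponentially small probability. Also, $|h|\le CN^{d/2}|\rho(S)|$, and $|\rho|$ is dominated by a summable combination of indicators of unit balls. Lemma 11 therefore bounds the first term by $C_R\ell_n+o(1)$, which tends to zero.

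By Lemma 9, the second term vanishes as $n\to\infty$ and then $R\to\infty$. Since $\epsilon$ was arbitrary, the proof is complete. ∎

### 4.4 Proof of Necessity (Theorem 1(b))

Let $t\ge2$ be the first index with $\mu(f_t^4)=\infty$. Lemmas 6, 8 and 9 apply to the first $t-1$ steps. We show that the conditional variance at step $t$ fluctuates too much, and that a Lipschitz statistic detects this.

**Fluctuations of the Variance.** For $r<t$, the products $f_rf_t$ and $w_rf_t$ lie in $L^{4/3}(\mu)$ by Hölder's inequality. So (7) gives $|\hat\alpha-\alpha|+|\hat\beta|=o_P(n^{-1/4})$.

Put $\eta=f_t-\alpha\cdot f_{<t}$, so that $\mu(\eta^2)=\sigma^2$ and $\mu(\eta^4)=\infty$. By Pythagoras,
$$\hat\sigma^2=\tfrac1n\sum_i\eta(X^i)^2-\tfrac1n\|F_-(\hat\alpha-\alpha)\|^2=\tfrac1n\sum_i\eta(X^i)^2+o_P(n^{-1/2}).$$
In particular, $\hat\sigma\to\sigma$ in probability. We claim that

$$\sqrt n\,|\hat\sigma-\sigma|\to\infty\quad\text{in probability.}\tag{10}$$

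Fix $\epsilon$. By Lemmas 8 and 9, there are $k$ and $R$ such that the censored versions of $X'_{<t}$ and $Y'_{<t}$ have laws within $3\epsilon+o(1)$ in total variation.

Consider $n^{-1/2}\sum_i(\eta(X^i)^2-\sigma^2)$. By Lemma 6, the last $k$ rows and the centered sum of the bounded function $\eta^21_{\mathcal C_R}$ contribute $O_P(1)$. What remains is the centered sum of $\eta^21_{\mathcal C_R^c}$, which is a function of the censored matrix.

Under $Y'$, its summands are i.i.d. with infinite variance. If $\gamma$ is their characteristic function, Fatou's lemma gives $n(1-|\gamma(s/\sqrt n)|^2)\to\infty$ for every $s\neq0$. The characteristic function of the normalized sum thus tends to zero off the origin, and so the sum leaves every bounded interval in probability. Since $\epsilon$ was arbitrary, (10) follows.

**A Lipschitz Statistic.** Let $\zeta$ range over the functions $w_r$ and $f_r$ with $r<t$. For $\psi\in C_c^\infty(\mathbb R^t)$, Gaussian integration by parts in the last coordinate gives
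$$\mu(\zeta\,\partial_t\psi)=\sigma^{-1}\mu(\psi\,\mathsf z\zeta),\qquad\mu(\mathsf z\,\partial_t\psi)=\sigma^{-1}\mu\big(\psi\,(\mathsf z^2-1)\big).$$
The function $\mathsf z^2-1$ is orthogonal to every $\mathsf z\zeta$, and $C_c^\infty$ is dense in $L^2(\mu)$. We can therefore choose $\psi$ with $\mu(\zeta\,\partial_t\psi)=0$ for all these $\zeta$, and $\mu(\mathsf z\,\partial_t\psi)=1$. Define
$$\Psi(X)=n^{-1/2}\sum_i\big(\psi(X^i_{\le t})-\mu(\psi)\big).$$
Then $\operatorname{Lip}(\Psi)\le\operatorname{Lip}(\psi)$ and $\Psi(Y)=O_P(1)$.

Let $\tilde X=[x_1,\dots,x_{t-1},\,\bar m_t(X)+\sigma z]$, with $z$ as in (6). Its last column follows the state evolution transition. The proof of Lemma 6, with $K_n=0$, shows that $\tilde X$ satisfies (7).

By (6), the $t$-th columns of $X$ and $\tilde X$ differ by $\Delta+\hat\sigma e$, where $\Delta=\delta_t+(\hat\sigma-\sigma)z$. Taylor's theorem gives
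$$\Psi(X)=\Psi(\tilde X)+n^{-1/2}\sum_i\partial_t\psi(\tilde X^i)\Delta_i+O(n^{-1/2}\|\Delta\|^2)+O_P(1).$$
The first term is $O_P(1)$. By (7) and the choice of $\psi$, the second is $(1+o_P(1))\sqrt n(\hat\sigma-\sigma)+o_P(1)$. The third is $o_P(1)+O_P(\sqrt n(\hat\sigma-\sigma)^2)$. Hence
$$\Psi(X)=(1+o_P(1))\sqrt n(\hat\sigma-\sigma)+O_P(1).$$
By (10), under any coupling, $\|X-Y\|\ge|\Psi(X)-\Psi(Y)|/\operatorname{Lip}(\psi)\to\infty$ in probability. ∎

### 4.5 Proof of the Sequential Lower Bounds (Theorem 2)

Let $D_t$ be the number of entries at which $x_t$ and $y_t$ have different signs.

**Lemma 10.** If $f_1=1$ and $g_1=0$, there is $c>0$ such that every coupling satisfies $\liminf_n\mathbb P[D_1\ge c\sqrt n]\ge c$.

*Proof.* The vector $y_1$ is standard Gaussian. The vector $x_1$ is a standard Gaussian plus $\xi\mathbf 1/\sqrt n$, with an independent $\xi\sim\mathsf N(0,1)$. Their sums of signs, divided by $\sqrt n$, converge in law to $\mathsf N(0,1)$ and $\mathsf N(0,1+2/\pi)$ respectively. These statistics differ by at most $2D_1/\sqrt n$. Comparing their expected cosines gives
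$$\liminf_n\mathbb E\min(2,2D_1/\sqrt n)\ge e^{-1/2}-e^{-1/2-1/\pi}>0 .\qquad∎$$

**Reeves's Coupling.** Write $f(Y)=QR$. By (4),
$$Af(Y)=ZR+\tfrac1nQZ^\top f(Y)-QA''R .$$
The central limit theorem and (3) give $R=\Omega+O_P(n^{-1/2})$ and $\frac1nZ^\top f(Y)=\Omega B+O_P(n^{-1/2})$. Since $Y=Z\Omega+QRB$, it follows that

$$\|Af(Y)-Y\|=O_P(1).\tag{11}$$

Put $\tau_t=n^{-2^{-t}}$. We prove by induction that $\|x_t-y_t\|\asymp_P\sqrt n\,\tau_t$ and $D_t\asymp_Pn\tau_t$. At $t=1$, the construction gives $x_1-y_1=\xi\mathbf 1/\sqrt n$, with $\xi\sim\mathsf N(0,1)$ independent of $y_1$. Both claims follow.

For $t\ge2$, apply Lemma 5 with the queries $q_1,\dots,q_t,f_1(X),\dots,f_{t-1}(X)$, the independent element $A'$, and $v=f_t(X)-f_t(Y)$. The vector $y_t$ is $\mathcal F$-measurable. The vector $v$ has $D:=D_{t-1}\asymp_Pn\tau_t^2$ nonzero entries, each equal to $\pm2$.

Let $J$ be the set of rows with a sign disagreement at some time $s\le t-2$. By induction, $|J|=O_P(D^2/n)=o_P(n)$. With probability tending to one, every unit vector $a$ in the span of the queries can be written as $f(Y)\theta+a'$, with $a'$ supported on $J$. The normalized Gram matrix of the rows of $f(Y)$ outside $J$ tends to $\Sigma$. Therefore $|\theta|=O_P(n^{-1/2})$ and $\|a'\|=O_P(1)$, uniformly in $a$. This gives
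$$\|\Pi v\|=\sup_a\langle a,v\rangle=O_P\big(D/\sqrt n+\sqrt{|J|}\big)=O_P(D/\sqrt n).$$

The largest entry of $Y$ in absolute value is $O_P(\sqrt{\log n})$. So (11) gives $\langle Af(Y)\theta,v\rangle=O_P(D\sqrt{\log n/n})$.

By Gaussian concentration and a union bound, with probability tending to one, every $j\times j$ principal submatrix of $A$ has operator norm at most $C\sqrt{j\log n/n}$, for all $j$. The supports of $a'$ and $v$ have $O_P(D)$ elements, so $\langle Aa',v\rangle=O_P(D\sqrt{\log n/n})$ as well. Thus $\|\Pi Av\|=O_P(D\sqrt{\log n/n})$.

Combining these estimates with Lemma 5, (11) and $\|A\|_{\rm op}=O_P(1)$, we obtain
$$x_t-y_t=\hat\sigma z+\varepsilon,\qquad\hat\sigma=(2+o_P(1))\sqrt{D/n}\asymp_P\tau_t,\qquad\|\varepsilon\|=O_P\big(\tau_t^2\sqrt{n\log n}\big),$$
where $z$ is standard Gaussian and independent of $y_t$. This proves the first claim.

At most $\|\varepsilon\|^2/\hat\sigma^2=o_P(n\tau_t)$ rows have $|\varepsilon_i|>\hat\sigma$. In every other row, a sign disagreement requires $|y_{ti}|\le\hat\sigma(1+|z_i|)$, and it is forced by $0<y_{ti}\le\hat\sigma$ together with $z_i<-2$.

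The numbers of rows meeting these two conditions are monotone in $\hat\sigma$, so we may bound them using deterministic multiples of $\tau_t$. The pairs $(y_{ti},z_i)$ are i.i.d., and $y_{ti}$ has a bounded, continuous, positive density. Both numbers are therefore $\asymp_Pn\tau_t$. This completes the induction and proves (a).

**Bicausal Couplings.** For (5), Definition 1 gives $y_1=w_1$ and $y_2=\sqrt{2/\pi}\,\mathbf 1+w_2$, where $w_1,w_2$ are independent standard Gaussian vectors. It follows that $b_{13}=\Sigma_{23}=0$ and
$$\bar m_3(y)=b\operatorname{sign}(y_1)+\gamma y_1,\qquad b=b_{23}>0,\qquad\gamma=\Sigma_{13}\in(0,1).$$

In a causal coupling, additionally conditioning on $y_1$ does not change the law of $x_3$ given $x_{\le2}$. By (6) and Lemma 6,

$$\langle a,x_3-\bar m_3(X)\rangle=O_P(\|a\|)\quad\text{for every vector }a=a(x_1,y_1).\tag{12}$$

The same estimate holds for $y_3-\bar m_3(Y)$ if $a$ depends only on $y_1$. In a bicausal coupling it holds for every $a(x_1,y_1)$.

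Take $a=\bar m_3(X)-\bar m_3(Y)$. Each sign disagreement at time one gives an entry of size at least $2b$. Hence
$$\|x_3-y_3\|\ge\|a\|-O_P(1)\ge2b\sqrt{D_1}-O_P(1),$$
and Lemma 10 proves (b).

**Causal Couplings.** Let $J=\{i:|y_{1i}|\le n^{-1/6}\}$. Let $a$ equal $\operatorname{sign}(y_1)$ on $J$ and zero elsewhere. Then $\|a\|\le n^{5/12}$ with probability tending to one.

Let $D_J$ count the sign disagreements in $J$ at time one. By (12) and its counterpart for $Y$,
$$2bD_J=\langle a,y_3-x_3\rangle-\gamma\langle a,y_1-x_1\rangle+O_P(\|a\|)\le n^{5/12}\big(2\|X-Y\|+O_P(1)\big).$$
Each disagreement outside $J$ moves an entry by at least $n^{-1/6}$, so $D_1-D_J\le n^{1/3}\|X-Y\|^2$.

Thus $\|X-Y\|\le\epsilon n^{1/12}$ implies $D_1\le(\epsilon/b+\epsilon^2+o_P(1))\sqrt n$. For small $\epsilon$, Lemma 10 proves (c). ∎

### 4.6 Proof of the Bicausal Upper Bound (Theorem 3)

We use the cost $1\{u\ne v\}+(u-v)^2$, summed over coordinates. It satisfies the triangle inequality up to a factor of two.

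Under a maximal coupling of laws $\nu,\nu'$ on $\mathbb R$, the expected cost is at most $2\int(1+u^2)\,d|\nu-\nu'|$. For $\mathsf N(a,s^2)$ and $\mathsf N(0,1)$ with $0\le s\le2$, this is at most

$$C\big(|a|+a^2+|s-1|\big).\tag{13}$$

To see this, differentiate the density when $(a,s)$ is near $(0,1)$, and use the bound $C(1+a^2)$ elsewhere.

Condition on both pasts before time $t$. On the event of vanishing probability where (6) does not apply, use the independent coupling. Otherwise, write
$$x_t-\bar m_t(X)=\delta_t+\hat\sigma(\xi q+\zeta),$$
with independent $\xi\sim\mathsf N(0,1)$ and $\zeta\sim\mathsf N(0,I-\Pi)$.

First couple $\zeta$ with a standard Gaussian vector $z$, one coordinate at a time. When $j$ coordinates of $\zeta$ remain, their conditional covariance is a projection of rank at least $j-t$. It does not depend on the revealed values. We can therefore fix an order in which the next coordinate always has conditional variance at least $1-t/j$.

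The unconditional variance of this coordinate is at most one, so its conditional mean has second moment at most $\min(1,t/j)$. By (13), coupling it maximally with a fresh standard Gaussian costs at most $C/\sqrt j$ in expectation. The total is $O(\sqrt n)$.

Next, conditionally on $\xi$, couple $\delta_t+\hat\sigma(\xi q+z)$ coordinatewise with a vector $z^*\sim\mathsf N(0,\sigma^2I)$. By Lemma 6, the shift has Euclidean norm $O_P(1)$, and $n|\hat\sigma-\sigma|=O_P(\sqrt n)$. By (13), the cost is $O_P(\sqrt n)$. Set $y_t=\bar m_t(Y)+z^*$.

This defines a bicausal coupling. The innovations $x_t-\bar m_t(X)$ and $y_t-\bar m_t(Y)$ differ in $O_P(\sqrt n)$ entries, and their squared distance is $O_P(\sqrt n)$. Rows with the same innovations are equal, which proves the first assertion.

If $\mu$ has all moments, contiguity shows that the largest entries of $X$ and $Y$ are $O_P(n^\epsilon)$. This gives the second assertion. If the functions are Lipschitz plus bounded, so is each $\bar m_t$. Induction on $t$ then gives $|X^i-Y^i|\le C(1+\varepsilon_i)$, where $\varepsilon_i$ is the distance between the innovations in row $i$. Summing the squares over the rows that differ gives the third assertion. ∎

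### 4.7 Proof of the Counterexamples (Theorem 4)

In all three examples, $f_1=\mathbf 1$ and $g_1=0$.

**(a)** Let $f_2$ be a constant vector of length $\sqrt n$ orthogonal to $\mathbf 1$. Put $s(u)=\langle\mathbf 1,u\rangle/\sqrt n$ and
$$g_2(u)=\omega(n^{-1/2})\min(|s(u)|,1)\,\mathbf 1 .$$
The stated modulus holds because $\omega(n^{-1/2})\min(\sqrt n\,\delta,1)\le\omega(\delta)$. Here $\Sigma=I$ and $m=g$.

With $K_n=\sqrt n\,\omega(n^{-1/2})$, we have $s(x_2)=K_n\min(|s(x_1)|,1)+O_P(1)$, and the same holds for $y$. Now $s(x_1)\sim\mathsf N(0,2)$ and $s(y_1)\sim\mathsf N(0,1)$, so the two minima have different means. Under any coupling, they differ by at least $c$ with probability at least $c$. Since $s$ is $1$-Lipschitz, the claim follows.

**(b)** Take $f_2=0$ and $g_2=\operatorname{sign}$. Then $\|x_2-y_2\|=2\sqrt{D_1}$, and Lemma 10 applies.

**(c)** Take $f_2(u)=u$ and $g_2(u)=\operatorname{sign}(u)\log(1/|u|)$, with $g_2(0)=0$. Then $\Sigma=I$, $m_2=g_2+1$, and $\mu$ has all moments. By Lemma 6, with probability tending to one, all entries of $w_2(X)$ and $w_2(Y)$ are at most $\sqrt{2\log n}$ in absolute value.

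Let $\delta=e^{-2\sqrt{\log n}}$, and consider a row in which $x_1$ and $y_1$ have opposite signs. If $|x_{1i}-y_{1i}|<\delta$, then both entries lie in $(-\delta,\delta)$, and so
$$|x_{2i}-y_{2i}|\ge(4-2\sqrt2)\sqrt{\log n}\ge\delta .$$
Hence $\|X-Y\|\ge\delta\sqrt{D_1}$, and Lemma 10 applies. ∎

## 5 Further Technical Results

### 5.1 Lipschitz Functions on a Thin Slab

Bounding the second expectation below by concentration of measure alone would lose a logarithmic factor. We avoid this loss by using the symmetry of the constraint among the rows. The first bound is classical, and the Fourier smoothing follows Esseen [19].

**Lemma 11.** Let $Y^1,\dots,Y^N$ be i.i.d. on a cube in $\mathbb R^T$, with density bounded above and below by positive constants. Let $\phi$ be a bounded measurable map into $\mathbb R^d$ with nonsingular covariance, and put $S_j=\sum_{i\le j}\phi(Y^i)$. There is $C$ such that, for all $N$, all $a\in\mathbb R^d$ and every $1$-Lipschitz function $\Phi$ of $(Y^1,\dots,Y^N)$,
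$$\mathbb P[|S_N-a|\le1]\le CN^{-d/2},\qquad \mathbb E\big[|\Phi-\mathbb E\Phi|\,1\{|S_N-a|\le1\}\big]\le CN^{-d/2}.$$

*Proof.* We may assume that $\phi$ is centered. Let $\gamma$ be its characteristic function. On a small closed ball around the origin, $\log\gamma$ is smooth and $\operatorname{Re}\log\gamma(\xi)\le-c|\xi|^2$.

Choose a Schwartz function $r\ge0$ that is at least one on the unit ball and whose Fourier transform is supported in this small ball. The square of a suitably dilated band-limited function will do. For $l\ge1$, set
$$r_l(x)=\mathbb E\,r(x+S_{l-1}),\qquad\omega_l(x)=l^{-d/2}\big(1+|x|/\sqrt l\big)^{-d-1}.$$
Fourier inversion gives
$$r_l(x)=l^{-d/2}\int\hat r(\zeta/\sqrt l)\,\gamma(\zeta/\sqrt l)^{l-1}\,e^{i\zeta\cdot x/\sqrt l}\,d\zeta .$$

Since $\nabla\log\gamma(0)=0$, each derivative of positive order of $(l-1)\log\gamma(\zeta/\sqrt l)$ is $O(1+|\zeta|)$ on the support of the integrand, uniformly in $l$. The functions $\hat r(\zeta/\sqrt l)\gamma(\zeta/\sqrt l)^{l-1}$ therefore form a bounded set in the Schwartz space, and so do their Fourier transforms. Hence

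$$r_l\le C\omega_l,\qquad|\nabla r_l|\le Cl^{-1/2}\omega_l .\tag{14}$$

The first inequality, with $l=N+1$, proves the first bound of the lemma.

The function $\omega_l$ changes by at most a constant factor under bounded shifts, and its integral does not depend on $l$. Consequently,

$$\mathbb E\,\omega_l(S_j-a)\le CN^{-d/2}\qquad\text{whenever }j+l=N+1.\tag{15}$$

Indeed, if $l\ge N/2$, use $\omega_l\le l^{-d/2}$. Otherwise $j\ge N/2$, and we sum the first bound of the lemma for $S_j$ over a lattice of unit balls covering $\mathbb R^d$.

Let $\Psi$ be the average of $|\Phi-\mathbb E\Phi|$ over all permutations of the rows. It is symmetric and $1$-Lipschitz, and it suffices to bound $\mathbb E[\Psi\,r(S_N-a)]$. The row law satisfies the $L^1$ and $L^2$ Poincaré inequalities, because it is comparable to the uniform law on a cube. The $L^2$ inequality tensorizes, so $\mathbb E\Psi\le C$. By (14), it remains only to bound the covariance of $\Psi$ and $r(S_N-a)$.

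Put $\Psi_j=\mathbb E[\Psi\mid Y^1,\dots,Y^j]$ and $l=N-j+1$. The martingale decomposition gives
$$\operatorname{Cov}\big(\Psi,r(S_N-a)\big)=\sum_{j=1}^N\mathbb E\Big[(\Psi_j-\Psi_{j-1})\big(r_l(S_j-a)-r_l(S_{j-1}-a)\big)\Big].$$
By (14) and the $L^1$ Poincaré inequality in the variable $Y^j$, the $j$-th term is at most
$$Cl^{-1/2}\,\mathbb E\big[|\Psi_j-\Psi_{j-1}|\,\omega_l(S_{j-1}-a)\big]\le Cl^{-1/2}\,\mathbb E\big[|\nabla_j\Psi_j|\,\omega_l(S_j-a)\big].$$

Both $\Psi_j$ and $S_j$ are symmetric in the first $j$ rows. We may therefore replace $|\nabla_j\Psi_j|$ by $\frac1j\sum_{i\le j}|\nabla_i\Psi_j|$. This average is at most $j^{-1/2}$, because $\Psi_j$ is $1$-Lipschitz. By (15), the covariance is at most
$$CN^{-d/2}\sum_{j=1}^N\frac1{\sqrt{j(N-j+1)}}\le CN^{-d/2}.\qquad∎$$

### 5.2 From Test Functions to One Coupling

The last lemma builds a coupling in stages, in the spirit of constructions of measurable matchings [20].

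**Lemma 12.** For each $n$, let $\nu_n,\nu_n'$ be probability measures on a Euclidean space. Suppose that $\nu_n(\Phi_n)-\nu_n'(\Phi_n)\to0$ whenever $0\le\Phi_n\le1$ and $\operatorname{Lip}(\Phi_n)\to0$. Then there are couplings of $\nu_n$ and $\nu_n'$ under which the distance is tight.

*Proof.* For finite measures of equal mass, let $d_K$ be the optimal transport cost for $\min(1,\|x-y\|/K)$. By Kantorovich–Rubinstein duality [21],
$$d_K(\nu,\nu')=\sup\big\{(\nu-\nu')(\Phi):\ 0\le\Phi\le1,\ \operatorname{Lip}(\Phi)\le1/K\big\}.$$
For each fixed $n$, $d_K(\nu_n,\nu_n')\to0$ as $K\to\infty$. It follows that $\delta(K):=\sup_nd_K(\nu_n,\nu_n')\to0$. Otherwise, nearly optimal test functions along a subsequence would contradict the hypothesis.

Choose $0=K_0<K_1<\cdots$ with $\delta(K_j)+K_{j-1}/K_j\le2^{-j}$, and fix $n$. Suppose that parts of $\nu_n$ and $\nu_n'$ have already been coupled at distance at most $K_{j-1}$. By the dual formula, the uncoupled remainders satisfy
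$$d_{K_j}\le\delta(K_j)+K_{j-1}/K_j\le2^{-j}.$$
Take an optimal plan for the remainders, and keep the part at distance at most $K_j$. This leaves mass at most $2^{-j}$ uncoupled.

The sum of the retained parts over all $j$ is a coupling of $\nu_n$ and $\nu_n'$. Under it, the distance exceeds $K_j$ with probability at most $2^{-j}$, for every $j$. ∎
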